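# A short proof of finite convergence for local saddle point relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Zhou compute local saddle points of a polynomial by applying Lasserre's hierarchy to second-order optimality conditions. When the relevant set of real critical points is finite, their hierarchy detects infeasibility or else converges finitely and has flat truncations. We give a short proof of this theorem, without its archimedean hypothesis. The only result cited in the proof is the classical real Nullstellensatz. We also reprove that their algorithm terminates when the optimality conditions have finitely many real solutions. The accompanying claim that every accepted point is a local saddle point is false as printed; we give a counterexample and prove a corrected version.

**Keywords** Local saddle point · Lasserre's hierarchy · Finite convergence · Flat truncation

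**Mathematics Subject Classification** 90C22 · 90C47 · 14P10

## 1 Introduction

Consider a real polynomial $f(x,y)$ in $x\in\mathbb R^n$ and $y\in\mathbb R^m$, to be minimized in $x$ and maximized in $y$. For $\tau>0$, write $B(a,\tau):=\{u\mid\|u-a\|^2\leqslant\tau\}$. The following notion is taken from [1, 13].

**Definition 1.1** We call $(x^*,y^*)$ a local saddle point of $f$ if, for some $\tau>0$,

$$f(x^*,y)\leqslant f(x^*,y^*)\leqslant f(x,y^*)\quad\text{for all }x\in B(x^*,\tau),\ y\in B(y^*,\tau).\tag{1.1}$$

Lasserre's hierarchy [5] was applied to local minimums by Nie [10], to global saddle points by Nie, Yang and Zhou [12], and to local saddle points by Zhao and Zhou [13]. The main convergence result of [13] appears there as Theorem 4.3 for the first subproblem and as Theorem 4.4 for the later ones. Under a finiteness assumption on the real critical points, it makes three substantial assertions. The proofs in [13] and its model [10] use separate machinery for each.

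- *Detection of infeasibility* comes from a matrix Positivstellensatz of Klep and Schweighofer [4, Corollary 3.16].
- *Finite convergence* comes from interpolation, the real Nullstellensatz and a lemma of Nie [9, Lemma 2.1]. In [10], where the critical set need only be compact, it comes from primary decomposition and [4].
- *Flat truncation* comes from the theory of real radical ideals of Lasserre, Laurent and Rostalski [6, Proposition 4.6 and Remark 4.9].

We prove both theorems together, using only the real Nullstellensatz, which these proofs also need. The main observation is that a factor $1+q$ can be cancelled from a Nullstellensatz certificate whenever $q$ lies in the quadratic module. Thus the binomial formula handles the matrix constraint and settles infeasibility. An inequality in one variable then gives finite convergence. Applied to products of linear factors, the same inequality gives flatness at an explicit degree. We use no matrix Positivstellensatz, archimedean property, interpolation, or basis of a real radical ideal.

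Several ingredients have earlier sources. For scalar constraints, the statement of Proposition 4.2 follows from [8, Corollary 7.4.2]; see [2, Theorem 1.4]. Proposition 4.3 is a matrix counterpart of [9, Theorems 1.1 and 4.1], and its proof adapts Nie's polynomial $1+T+cT^{2l}$. The finiteness of the set of objective values is exploited in [7, 11]. Reading flatness from the kernel of a moment matrix is the approach of [6], and Baldi and Mourrain [2] obtain a sharper degree for scalar constraints. Our contribution is the cancellation argument and the short common route to all three assertions.

We also treat the termination theorem [13, Theorem 4.2]. Its termination assertion is proved as stated. Its assertion about accepted points fails for the printed acceptance test, so we prove it for a corrected test.

Section 2 fixes notation, and Section 3 recalls the relaxations and the algorithm. The proofs are in Section 4. Section 5 contains two examples, and Section 6 discusses the role of the Nullstellensatz.

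## 2 Preliminaries

### 2.1 Notation

Put $w:=(x,y)$ and $N:=n+m$. The ring of real polynomials in $w$ is $\mathbb R[w]$, and $vec(p)$ is the coefficient vector of $p$. We set $\deg 0:=0$. For a polynomial, or a vector or matrix of polynomials $G$, let $d(G)$ be the largest value of $\lceil\deg(p)/2\rceil$ over its entries $p$. The number of points of a finite set $K$ is $|K|$.

### 2.2 Sums of squares, ideals, quadratic modules and moments

Let $\Sigma$ be the cone of sums of squares, and let $\Sigma_{2k}$ consist of its members of degree at most $2k$. A nonnegative polynomial in one variable is a sum of two squares, as factoring it over $\mathbb C$ shows.

A tuple $h$ generates the ideal $\mathrm I(h)$ of sums $\sum b_ih_i$. Its truncation $\mathrm I_{2k}(h)$ requires $\deg(b_ih_i)\leqslant2k$. For a symmetric polynomial matrix $G$, possibly of size one, put

$$\mathrm Q(G):=\Big\{\sigma+\operatorname{tr}(GS)\ \Big|\ \sigma\in\Sigma,\ S=\sum\nolimits_jv_jv_j^{\mathrm T}\text{ with polynomial vectors }v_j\Big\}.$$

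The truncation $\mathrm Q_k(G)$ requires $\sigma\in\Sigma_{2k}$ and $\deg(G_{ij}S_{ij})\leqslant2k$ for all $i,j$.

A real sequence $z=(z_\alpha)_{|\alpha|\leqslant2k}$ defines a linear functional by $\mathscr L_z(w^\alpha):=z_\alpha$. The localizing matrix $L_G^{(k)}(z)$ is the symmetric matrix of the quadratic form $v\mapsto\mathscr L_z(v^{\mathrm T}Gv)$ on polynomial vectors of degree at most $k-d(G)$. The moment matrices are $M_t(z):=L_1^{(t)}(z)$ for $t\leqslant k$.

**Theorem 2.1** (Real Nullstellensatz [3, Corollary 4.1.8]) *If a real polynomial $p$ vanishes at all common real zeros of a tuple $h$, then $-p^{2l}\in\mathrm I(h)+\Sigma$ for some integer $l\geqslant1$.*

We use its standard form with one scalar inequality:

$$p=0\text{ on }\{h=0,\ g\geqslant0\}\quad\Longrightarrow\quad-p^{2l}\in\mathrm I(h)+\mathrm Q(g)\text{ for some }l\geqslant1.\tag{2.1}$$

To obtain this, apply Theorem 2.1 to $(h,u^2-g)$ with a new variable $u$. Modulo $u^2-g$, every polynomial has a unique form $A+uB$ with $A,B\in\mathbb R[w]$. Reduce the certificate and keep the part free of $u$. Multiples of $h_i$ remain multiples of $h_i$, and each square $(A+uB)^2$ becomes $A^2+gB^2$.

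## 3 Computation of local saddle points

### 3.1 Optimality conditions

Let $H:=\operatorname{diag}(\nabla_x^2f,-\nabla_y^2f)$. By the second-order necessary conditions, every local saddle point lies in

$$K_1:=\{w\in\mathbb R^N\mid\nabla f(w)=0,\ H(w)\succeq0\}.$$

Given a polynomial $g$, define

$$W:=\{w\in\mathbb R^N\mid\nabla f(w)=0,\ g(w)\geqslant0\},\qquad K:=\{w\in W\mid H(w)\succeq0\},$$

and consider

$$f_{\min}:=\min\{f(w)\mid w\in K\}.\tag{3.1}$$

The choice $g=1$ gives the problem of [13, Theorem 4.3]. The choice $g=f-f_{r-1}-\delta$, with $f_{r-1}$ the previous minimum and $\delta>0$, gives that of [13, Theorem 4.4].

### 3.2 Lasserre's hierarchy of semidefinite relaxations

Put

$$d_0:=\max\{d(f),d(\nabla f),d(H),d(g)\},\qquad s:=\max\{1,d(\nabla f),d(H),d(g)\}.$$

For $k\geqslant d_0$, let $\mathcal Z_k$ be the set of sequences $z$ of degree $2k$ with

$$z_0=1,\quad M_k(z)\succeq0,\quad L_g^{(k)}(z)\succeq0,\quad L_H^{(k)}(z)\succeq0,\quad L_{\partial f/\partial w_i}^{(k)}(z)=0\ \ (1\leqslant i\leqslant N).$$

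Also let

$$\mathcal A:=\mathrm I(\nabla f)+\mathrm Q(g)+\mathrm Q(H),\qquad\mathcal A_k:=\mathrm I_{2k}(\nabla f)+\mathrm Q_k(g)+\mathrm Q_k(H).$$

The set $\mathcal A$ contains $\Sigma$ and is closed under addition and under multiplication by squares. Its members are nonnegative on $K$. The relaxations of order $k$ are

$$\rho^k:=\inf\{\mathscr L_z(f)\mid z\in\mathcal Z_k\},\tag{3.2}$$

$$\gamma^k:=\sup\{\gamma\mid f-\gamma\in\mathcal A_k\}.\tag{3.3}$$

A sequence $z\in\mathcal Z_k$ has a flat truncation if, for some $t$ with $d_0\leqslant t\leqslant k$,

$$\operatorname{rank}M_t(z)=\operatorname{rank}M_{t-s}(z).\tag{3.4}$$

To treat both relaxations together, we use the convex cone

$$\mathcal P_k:=\{p\in\mathcal A_k\mid\mathscr L_z(p)\geqslant0\text{ for all }z\in\mathcal Z_k\}.$$

The definitions give

$$\Sigma_{2k}\subseteq\mathcal P_k,\quad\text{and each fixed }p\in\mathcal A\text{ lies in }\mathcal P_k\text{ for all large }k.\tag{3.5}$$

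Indeed, $p$ is a finite sum of terms $b\,\partial f/\partial w_i$, $b^2$, $gb^2$ and $v^{\mathrm T}Hv$. For large $k$, each term lies in $\mathcal A_k$, and the corresponding constraint of $\mathcal Z_k$ makes $\mathscr L_z$ nonnegative on it.

### 3.3 The algorithm

A point $(x^*,y^*)$ passes the *full test* if (1.1) holds for the given $\tau$. The *restricted test*, used in [13], checks (1.1) only for those $x$ and $y$ in the two balls that satisfy, respectively,

$$\nabla_xf(x,y^*)=0,\quad\nabla_x^2f(x,y^*)\succeq0,\quad g(x,y^*)\geqslant0,$$

$$\nabla_yf(x^*,y)=0,\quad\nabla_y^2f(x^*,y)\preceq0,\quad g(x^*,y)\geqslant0.$$

With the restricted test, the following is [13, Algorithm 3.1] in condensed form. As there, all subproblems are taken to be solved exactly.

**Algorithm 3.1** Choose $\delta_0,\tau>0$, and set $r:=1$, $g:=1$.

**Step 1** Stop if (3.1) is infeasible. Otherwise let $f_r$ be its minimum and $\mathcal C_r$ its set of minimizers.

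**Step 2** Accept each point of $\mathcal C_r$ that has $H\succ0$ or passes the test.

**Step 3** Starting from $\delta_0$, halve $\delta$ until $\max\{f(w)\mid w\in K_1,\ f(w)\leqslant f_r+\delta\}=f_r$.

**Step 4** Set $g:=f-f_r-\delta$, increase $r$ by one, and return to Step 1.

## 4 Convergence properties

We begin with termination, which is a counting argument as in [13].

**Theorem 4.1** *Suppose $K_1$ is finite. With either test, Algorithm 3.1 stops after finitely many steps, and the sets $\mathcal C_r$ partition $K_1$ in increasing order of $f$. With the full test, every accepted point is a local saddle point, and all local saddle points are accepted if $\tau$ is small enough.*

**Proof** If $K_1$ is empty, the algorithm stops at once. Otherwise let $c_1<\dots<c_R$ be the values of $f$ on $K_1$, so that $f_1=c_1$. Suppose $f_r=c_r$. If $r<R$, Step 3 ends as soon as $\delta<c_{r+1}-c_r$, and then $f_{r+1}=c_{r+1}$. If $r=R$, Step 3 ends immediately and the next problem is infeasible. This proves the first assertion.

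A critical point with $H\succ0$ is a local saddle point by the second-order sufficient condition. A point passing the full test is one by definition. Finally, the local saddle points lie in the finite set $K_1$, so they all satisfy (1.1) when $\tau$ is small enough. □

We now turn to the relaxations. The first step passes from $W$ to $K$ in the Nullstellensatz.

**Proposition 4.2** *If $W$ is finite and $p\in\mathbb R[w]$ vanishes on $K$, then $-p^{2l}\in\mathcal A$ for some $l\geqslant1$.*

**Proof** For each $a\in W\setminus K$, the matrix $H(a)$ is not positive semidefinite. Choose $v_a\in\mathbb R^N$ such that $q_a:=v_a^{\mathrm T}Hv_a\in\mathcal A$ satisfies $q_a(a)=-1$. Then $p\prod_a(1+q_a)$ vanishes on $W$, so (2.1) gives

$$-\Big(p\prod_{a\in W\setminus K}(1+q_a)\Big)^{2l}\in\mathcal A$$

for some $l\geqslant1$. For any polynomial $b$ and any $q\in\mathcal A$, we have

$$-b^{2l}=-\big(b(1+q)\big)^{2l}+\sum_{j=1}^{2l}\binom{2l}{j}b^{2l}q^j.\tag{4.1}$$

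Each term of the sum is a square or a square times $q$, so it lies in $\mathcal A$. Hence the factors $1+q_a$ can be removed one at a time, leaving $-p^{2l}\in\mathcal A$. □

**Proposition 4.3** *Suppose $W$ is finite, $K$ is nonempty, and $p\in\mathbb R[w]$ is nonnegative on $K$. Then there is $k_0$ such that $p+\epsilon\in\mathcal P_k$ for all $k\geqslant k_0$ and all $\epsilon>0$. In particular, $\mathscr L_z(p)\geqslant0$ for all $k\geqslant k_0$ and $z\in\mathcal Z_k$.*

**Proof** Let $\varphi(T):=\prod_{a\in K}(T-p(a))$. Since $\varphi(p)$ vanishes on $K$, Proposition 4.2 gives $-\varphi(p)^{2l}\in\mathcal A$ for some $l\geqslant1$. Put $D:=2l|K|$ and

$$\sigma_\epsilon(T):=T+\epsilon+\epsilon^{1-D}\varphi(T)^{2l}.$$

This polynomial is nonnegative on $\mathbb R$. That is clear for $T\geqslant-\epsilon$. For $T<-\epsilon$, each $|T-p(a)|$ is at least $|T|$, so the last term is at least $\epsilon^{1-D}|T|^D\geqslant|T|$. Thus $\sigma_\epsilon$ is a sum of squares of degree $D$, and

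$$p+\epsilon=\sigma_\epsilon(p)+\epsilon^{1-D}\big({-\varphi(p)^{2l}}\big).$$

Neither the degree bound $D\deg(p)$ for $\sigma_\epsilon(p)$ nor the polynomial $-\varphi(p)^{2l}$ depends on $\epsilon$. So (3.5) supplies $k_0$. Letting $\epsilon\to0$ gives the last assertion. □

The main theorem follows by choosing $p$. With the two choices of $g$ in Section 3.1, it contains all of [13, Theorems 4.3 and 4.4].

**Theorem 4.4** *Let $f,g\in\mathbb R[w]$.*

(i) *If (3.2) is infeasible for some $k$, then (3.1) is infeasible.*

(ii) *If $W$ is finite and $K$ is empty, then for all large $k$, (3.2) is infeasible and (3.3) is unbounded above.*

(iii) *If $W$ is finite and $K$ is nonempty, then $\rho^k=\gamma^k=f_{\min}$ for all large $k$.*

(iv) *If $W$ is finite and $K$ is nonempty, then for all large $k$, every $z\in\mathcal Z_k$ satisfies (3.4) with $t:=\max\{d_0,|K|-1+s\}$. In particular, every minimizer of (3.2) then has a flat truncation.*

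**Proof** (i) Each $a\in K$ gives the feasible sequence $z_\alpha:=a^\alpha$, for which $\mathscr L_z$ is evaluation at $a$.

(ii) Proposition 4.2 with $p=1$ gives $-1\in\mathcal A$. Hence also $f=\frac14(f+1)^2+\frac14(f-1)^2\cdot(-1)\in\mathcal A$. By (3.5), both $-1$ and $f$ lie in $\mathcal P_k$ for all large $k$. Then $f-\gamma\in\mathcal A_k$ for every $\gamma\geqslant0$. Moreover, $\mathcal Z_k$ is empty, since $z_0=1$ forces $\mathscr L_z(-1)<0$.

(iii) Evaluation at a minimizer of (3.1) gives $\rho^k,\gamma^k\leqslant f_{\min}$. Proposition 4.3 with $p=f-f_{\min}$ gives both reverse inequalities for all large $k$.

(iv) Consider a monomial $w_{i_1}\cdots w_{i_j}$ with $|K|\leqslant j\leqslant t$. List all points of $K$ as $a^{(1)},\dots,a^{(j)}$, with repetitions if necessary, and put

$$b:=\big(w_{i_1}-a^{(1)}_{i_1}\big)\cdots\big(w_{i_j}-a^{(j)}_{i_j}\big).$$

Then $b$ vanishes on $K$ and equals the given monomial plus terms of lower degree. Apply Proposition 4.3 to the finitely many polynomials $-b^2$. For all large $k\geqslant t$ and all $z\in\mathcal Z_k$, we get $\mathscr L_z(b^2)\leqslant0$. Since $M_t(z)\succeq0$, this means $M_t(z)\,vec(b)=0$.

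So each column of $M_t(z)$ of degree at least $|K|$ is a combination of columns of lower degree. By induction, the columns of degree at most $|K|-1$ span all columns, and by symmetry the same holds for rows. As $|K|-1\leqslant t-s$, deleting the columns and rows of degree greater than $t-s$ preserves the rank. This is (3.4). □

## 5 Examples

The first example shows the cancellation step.

**Example 5.1** Take $f=\frac13x^3-x-\frac12y^2$ and $g=1$. Then $\nabla f=(x^2-1,-y)$ and $H=\operatorname{diag}(2x,1)$, so $W=\{(\pm1,0)\}$ and $K=\{(1,0)\}$. The polynomial $q=x\in\mathcal A$ equals $-1$ at the excluded point. For $b=x-1$ and $l=1$, identity (4.1) reads

$$-(x-1)^2=-(x^2-1)^2+2x(x-1)^2+x^2(x-1)^2\in\mathcal A.$$

Also $-y^2\in\mathcal A$. For large $k$, both $x-1$ and $y$ therefore lie in the kernel of $M_1(z)$ for every $z\in\mathcal Z_k$. Thus $M_1(z)$ is the moment matrix of the point $(1,0)$.

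The second example shows that the restricted test can accept a wrong point.

**Example 5.2** Take $f=x^3-y^2$. Its only critical point is the origin, where $H=\operatorname{diag}(0,2)$. Hence $K_1=\mathcal C_1=\{(0,0)\}$, and the hypothesis of [13, Theorem 4.2] holds. For every $\tau>0$, the gradient equations in the restricted test leave only $x=0$ and $y=0$, so the origin is accepted. But $f(x,0)<f(0,0)$ for all $x<0$, so the origin is not a local saddle point. The last assertion of [13, Theorem 4.2] thus fails for the test problems (3.2) and (3.3) of that paper. The full test rejects the origin.

## 6 Conclusions and discussions

When $W$ is finite, infeasibility detection, finite convergence and flat truncation all follow from the real Nullstellensatz by the binomial formula and one univariate inequality.

Some form of the real Nullstellensatz must be used or reproved in any proof. Suppose $h_1,\dots,h_m\in\mathbb R[x]$ have no common real zero, and take $f=\sum_jy_jh_j(x)$ and $g=1$. Then $W$ is empty, so Theorem 4.4(ii) gives $f-\gamma\in\mathcal A$ for some $\gamma>0$. Setting $y=0$ annihilates $f$, $\nabla_xf$ and $H$, and yields $-1\in\mathrm I(h)+\Sigma$. This is the weak real Nullstellensatz.

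Like the proof in [13], ours needs $W$ to be finite and gives no explicit bound on the relaxation order $k$. It does not cover the infinite compact critical sets that [10] allows for local minimums. We also make no claim about finite convergence of relaxations for the two ball problems in the full test.
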